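\documentclass[12pt]{amsart}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[\null]{A short proof of the filtering equations for linear systems
with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of the Kalman-Bucy-type equations of
Inoue, Nakano and Anh for a linear system driven by two independent Gaussian
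noises, each with a two-parameter exponential memory. A linear differential
equation yields a Gaussian martingale whose value at each time is independent
of the observations up to that time, and both the filter and the error matrix
are read off from this martingale. In dimension one the argument gives the
semimartingale representation of the noise, and in dimension three it gives the
filtering equations. It requires neither the innovation theorem nor an
existence theorem for Riccati equations.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

Let $(W(t))_{t\in\R}$ be a one-dimensional Brownian motion with $W(0)=0$, and
let $p$ and $q$ be real constants with $q>0$ and $r:=p+q>0$. The noise
considered in this paper is the Gaussian process
\begin{equation}
V(t)=W(t)-\int_0^t\xi(s)ds,\qquad
\xi(t)=\int_{-\infty}^t pe^{-r(t-u)}dW(u).
\label{eq:1.1}
\end{equation}
It has stationary increments, and it comes from the financial market models
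with memory of Anh and Inoue \cite{AI} and Anh et al.~\cite{AIK}.

For $j=1,2$, let $V_j$ be defined in this way from $(p_j,q_j,W_j)$, where $W_1$
and $W_2$ are independent. A state $X$ is observed through $Y$ on a finite
interval $[0,T]$ according to
\begin{equation}
\left\{
\begin{aligned}
dX(t)&=\theta X(t)dt+\sigma dV_1(t), & X(0)&=X_0,\\
dY(t)&=\mu X(t)dt+dV_2(t), & Y(0)&=0.
\end{aligned}
\right.
\label{eq:1.2}
\end{equation}
Here $\theta,\sigma,\mu\in\R$, $\mu\ne0$, and $X_0$ is Gaussian and independent
of $(V_1,V_2)$. The main theorem of Inoue, Nakano and Anh
\cite[Theorem 3.4]{INA} says that, in spite of the memory, the optimal filter
is given by a three-dimensional linear stochastic differential equation and a
matrix Riccati equation. Our purpose is to give a simpler proof of that theorem
(Theorem \ref{thm:4.1} below).

The proof in \cite{INA} starts from a prediction formula of \cite{AIK} and
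computes the resolvent of its kernel. It then derives Volterra equations for a
general Gaussian state and reduces them to differential equations. It appeals
twice to the innovation theorem of Liptser and Shiryaev
\cite[Theorem 7.16]{LS}, by which the innovations and the observations generate
the same filtration. One can shorten this by enlarging the state and quoting
the Kalman-Bucy theorem with correlated noises \cite[Chapter 10]{LS}, but the
work then lies in the proof of that theorem. The proof by innovations (Kailath
\cite{K1}, Davis \cite{D}) must show that the observations can be recovered
from the innovations. The proofs by duality with optimal control (see Kalman
and Bucy \cite{KB} and Kim and Mehta \cite{KM}), or by checking a candidate
filter, need a solution of the Riccati equation on all of $[0,T]$, and so a
separate argument against explosion. The recent proof of Kurisaki \cite{Ku},
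for independent noises, uses such solutions as well as a change of measure.

We avoid all of these steps. We choose deterministic functions $\Phi$ and $k$,
by solving a \emph{linear} initial value problem, so that
\[
M(t)=\Phi(t)^*Z(t)-\int_0^tk(s)dY(s)
\]
is a martingale and $M(t)$ is uncorrelated with $Y(t)$. Here $Z$ is the
enlarged state and $*$ denotes transposition. By the martingale property and
Gaussianity, $M(t)$ is then independent of the whole past of $Y$. This one fact
gives the filter, the error matrix and the invertibility of $\Phi(t)$. The
tools in the whole proof are It\^o's product rule, existence and uniqueness for
linear differential equations, the independence of uncorrelated jointly
Gaussian variables, and L\'evy's characterization of Brownian motion.

Several ingredients are classical. The linear problem is the Hamiltonian system
of \cite{KB} and of Bucy and Joseph \cite[Chapter 5]{BJ}. It is usually
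introduced to solve a Riccati equation that has already been derived, and it is
used in that way in an example of \cite{INA}. Our integration by parts is the
one behind the duality method. The link between the Hamiltonian system and the
variables orthogonal to the observations goes back to the complementary models
of Weinert and Desai \cite{WD}, which are the closest precedent known to us.
What we contribute is the martingale argument, which makes the linear system
the starting point and the Riccati equation a consequence.

The plan is as follows. Section \ref{sec:2} contains the martingale argument.
In Section \ref{sec:3} we apply it to the noise, and in Section \ref{sec:4.1}
to (\ref{eq:1.2}). This completes the proof, and also expresses the error
matrix through a matrix exponential. Section \ref{sec:4.2} is a supplement that
is not used elsewhere. There we obtain the Volterra equations of
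\cite[Theorem 3.1]{INA}, again without quoting the innovation theorem.

\section{Markovian systems}
\label{sec:2}

We work on a complete probability space, and times range over $[0,T]$. For a
process $A$, let $\cF^A(t)$ be the $\sigma$-field generated by
$(A(s))_{0\le s\le t}$ and the null sets. Given a state $Z$ and an observation
$Y$, the \emph{filter} and the \emph{error matrix} are
\begin{equation}
\widehat Z(t)=\E[Z(t)|\cF^Y(t)],\qquad
P(t)=\E[Z(t)(Z(t)-\widehat Z(t))^*].
\label{eq:2.1}
\end{equation}
The matrix $P(t)$ is the covariance of $Z(t)-\widehat Z(t)$, so it is
symmetric.

Let $F\in\R^{d\times d}$ and $a\in\R^d$, and let $b,c:[0,T]\to\R^d$ be
continuous. Consider the system
\begin{equation}
\left\{
\begin{aligned}
dZ&=-FZ\,dt+b\,dB_1+c\,dB_2,\\
dY&=a^*Z\,dt+dB_2,\qquad Y(0)=0,
\end{aligned}
\right.
\label{eq:2.2}
\end{equation}
where the Gaussian vector $Z(0)$ and the one-dimensional Brownian motions $B_1$
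and $B_2$ are independent. We put
\[
m=\E[Z(0)],\qquad G=bb^*,\qquad H=F+ca^*,
\]
and define $\Phi,\Psi:[0,T]\to\R^{d\times d}$ by the linear equations
\begin{equation}
\left\{
\begin{aligned}
\dot\Phi&=H^*\Phi+aa^*\Psi, & \Phi(0)&=\Id,\\
\dot\Psi&=G\Phi-H\Psi, & \Psi(0)&=\Cov(Z(0)).
\end{aligned}
\right.
\label{eq:2.3}
\end{equation}
The next proposition is the classical Kalman-Bucy theorem for (\ref{eq:2.2}).
In its proof, the first equation of (\ref{eq:2.3}) removes the drift of $M$,
and the second removes the correlation of $M$ with $Y$.

\begin{prop}
\label{prop:2.1}
The matrix $\Phi(t)$ is invertible for $0\le t\le T$, and $P=\Psi\Phi^{-1}$.
The filter has a continuous version with $\widehat Z(0)=m$, and
\begin{gather}
d\widehat Z=-F\widehat Z\,dt+(Pa+c)(dY-a^*\widehat Z\,dt),
\label{eq:2.4}\\
\dot P=G-HP-PH^*-Paa^*P.
\label{eq:2.5}
\end{gather}
\end{prop}

\begin{proof}
Define
\begin{equation}
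M(t)=\Phi(t)^*Z(t)-m-\int_0^t(\Psi^*a+\Phi^*c)\,dY.
\label{eq:2.6}
\end{equation}
Since $dZ=-HZ\,dt+b\,dB_1+c\,dY$ and $\dot\Phi^*=\Phi^*H+\Psi^*aa^*$, we have
\[
dM=\Psi^*aa^*Z\,dt+\Phi^*b\,dB_1-\Psi^*a\,dY
=\Phi^*b\,dB_1-\Psi^*a\,dB_2,
\]
with $M(0)=Z(0)-m$. So $M$ is a centered martingale for the filtration
generated by $Z(0)$, $B_1$ and $B_2$.

The process $(Z,Y,M)$ is Gaussian with bounded second moments. Hence we may
take expectations in It\^o's product rule, which gives
\begin{align*}
\frac{d}{dt}\E[ZM^*]&=-F\,\E[ZM^*]+G\Phi-ca^*\Psi,\\
\frac{d}{dt}\E[YM^*]&=a^*\E[ZM^*]-a^*\Psi.
\end{align*}
By (\ref{eq:2.3}), $\Psi$ solves the first of these equations, with the same
initial value as $\E[ZM^*]$. Thus $\E[ZM^*]=\Psi$, and the second equation
gives $\E[YM^*]=0$. By the martingale property,
\[
\E[Y(s)M(t)^*]=\E[Y(s)M(s)^*]=0\qquad(0\le s\le t).
\]
Therefore $M(t)$ is independent of $\cF^Y(t)$, and conditioning
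(\ref{eq:2.6}) on $\cF^Y(t)$ yields
\begin{equation}
\Phi(t)^*\widehat Z(t)=m+\int_0^t(\Psi^*a+\Phi^*c)\,dY.
\label{eq:2.7}
\end{equation}

It follows that $M=\Phi^*(Z-\widehat Z)$, whence $\Psi=\E[ZM^*]=P\Phi$. If
$\Phi(t)x=0$ for some $t$ and $x\in\R^d$, then $\Psi(t)x=0$ too. The solution
$(\Phi x,\Psi x)$ of the linear system then vanishes identically, and
$x=\Phi(0)x=0$. So $\Phi$ is invertible and $P=\Psi\Phi^{-1}$.

Now $\dot P=(\dot\Psi-P\dot\Phi)\Phi^{-1}$, which is (\ref{eq:2.5}). Finally,
(\ref{eq:2.7}) defines a continuous version of $\widehat Z$. Since
$\Psi^*=\Phi^*P$, its differential is
\[
\Phi^*\{d\widehat Z+(H+Paa^*)\widehat Z\,dt\}=\Phi^*(Pa+c)\,dY,
\]
and cancelling $\Phi^*$ gives (\ref{eq:2.4}).
\end{proof}

\section{The noise process}
\label{sec:3}

Let $V$ and $\xi$ be as in (\ref{eq:1.1}). We put
\begin{gather*}
\alpha(t)=\E[\xi(t)|\cF^V(t)],\qquad B(t)=V(t)+\int_0^t\alpha(s)ds,\\
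l(t)=p-\frac{2p^2q}{(2q+p)^2e^{2qt}-p^2}.
\end{gather*}
The case $d=1$ of Proposition \ref{prop:2.1} provides a continuous version of
$\alpha$ and the representation of $V$ found in \cite[Theorem 2.1]{INA}.

\begin{thm}
\label{thm:3.1}
The process $B$ is a Brownian motion with $\cF^B=\cF^V$, and
\begin{equation}
dV=-\alpha\,dt+dB,\qquad d\alpha=-r\alpha\,dt+l\,dB,\qquad\alpha(0)=0.
\label{eq:3.1}
\end{equation}
In particular, $\alpha(t)=\int_0^te^{-r(t-s)}l(s)dB(s)$.
\end{thm}

\begin{proof}
We have $d\xi=-r\xi\,dt+p\,dW$ and $dV=-\xi\,dt+dW$. The variable $\xi(0)$ is
centered Gaussian with variance $p^2/(2r)$, and is independent of
$(W(t))_{t\ge0}$. This is (\ref{eq:2.2}) with $F=r$, $a=-1$, $b=0$ and $c=p$.
Thus (\ref{eq:2.3}) reads $\dot\Phi=q\Phi+\Psi$, $\dot\Psi=-q\Psi$, and its
solution is
\[
\Psi(t)=\frac{p^2e^{-qt}}{2r},\qquad
\Phi(t)=\frac{(2q+p)^2e^{qt}-p^2e^{-qt}}{4qr}.
\]
Hence $Pa+c=p-\Psi/\Phi=l$, and (\ref{eq:2.4}) gives (\ref{eq:3.1}). So
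$\alpha$ and $V$ are $\cF^B$-adapted, while $B$ is $\cF^V$-adapted by
definition.

For $s\le t$, we have
\[
B(t)-B(s)=W(t)-W(s)-\int_s^t\{\xi(u)-\alpha(u)\}du.
\]
The increment of $W$ is independent of $\cF^V(s)$, and the integrand has
conditional mean zero given $\cF^V(u)\supset\cF^V(s)$. Thus $B$ is a continuous
$\cF^V$-martingale with quadratic variation $t$, that is, a Brownian motion.
\end{proof}

\section{Filtering equations}
\label{sec:4}

\subsection{The system with memory}
\label{sec:4.1}

Let $(X,Y)$ satisfy (\ref{eq:1.2}), under the assumptions stated there. Write
$r_j$, $\xi_j$, $\alpha_j$, $B_j$ and $l_j$ for the objects attached to $V_j$
as above. Following \cite{INA}, we put
\[
Z=(X,\alpha_1,\alpha_2)^*,\qquad a=(\mu,0,-1)^*,
\]
and
\begin{gather*}
F=\begin{pmatrix}-\theta&\sigma&0\\0&r_1&0\\0&0&r_2\end{pmatrix},\qquad
D(t)=\begin{pmatrix}0&0&0\\0&0&0\\ \mu^{-1}l_2(t)&0&0\end{pmatrix},\\
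G(t)=\begin{pmatrix}\sigma^2&\sigma l_1(t)&0\\
\sigma l_1(t)&l_1(t)^2&0\\0&0&0\end{pmatrix},\quad
H(t)=\begin{pmatrix}-\theta&\sigma&0\\0&r_1&0\\
\mu l_2(t)&0&r_2-l_2(t)\end{pmatrix}.
\end{gather*}
We define $\widehat Z$ and $P$ by (\ref{eq:2.1}). We can now prove the main
theorem.

\begin{thm}[{\cite[Theorem 3.4]{INA}}]
\label{thm:4.1}
For $0\le t\le T$, we have
\begin{gather*}
d\widehat Z(t)=-\{F+(P(t)+D(t))aa^*\}\widehat Z(t)dt+(P(t)+D(t))a\,dY(t),\\
\dot P(t)=G(t)-H(t)P(t)-P(t)H(t)^*-P(t)aa^*P(t),
\end{gather*}
with $\widehat Z(0)=(\E[X_0],0,0)^*$ and $P(0)=\diag(\Var(X_0),0,0)$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:3.1}, $B_j$ is a Brownian motion determined by $V_j$, so
$X_0$, $B_1$ and $B_2$ are independent. By (\ref{eq:1.2}) and (\ref{eq:3.1}),
the pair $(Z,Y)$ satisfies (\ref{eq:2.2}) with
\[
Z(0)=(X_0,0,0)^*,\qquad b=(\sigma,l_1,0)^*,\qquad c=(0,0,l_2)^*=Da.
\]
Since $bb^*=G$ and $F+ca^*=H$, the theorem follows from Proposition
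\ref{prop:2.1}.
\end{proof}

\begin{rem}
In \cite{INA}, $X_0$ is introduced as a centered variable and $P_{11}(0)$ is
written as $\E[X_0^2]$. Theorem \ref{thm:4.1} agrees with this, and allows any
mean.
\end{rem}

The same proposition also solves the Riccati equation. Let $G_\circ$ and
$H_\circ$ be the constant matrices obtained from $G(t)$ and $H(t)$ on replacing
$l_j(t)$ by $p_j$, and put
\begin{gather*}
\Sigma=\diag\left(\Var(X_0),\frac{p_1^2}{2r_1},\frac{p_2^2}{2r_2}\right),\\
\begin{pmatrix}\Phi_\circ(t)\\ \Psi_\circ(t)\end{pmatrix}
=\exp\left\{t\begin{pmatrix}H_\circ^*&aa^*\\G_\circ&-H_\circ\end{pmatrix}
\right\}\begin{pmatrix}\Id\\ \Sigma\end{pmatrix}.
\end{gather*}

\begin{cor}
\label{cor:4.2}
The error matrix in Theorem $\ref{thm:4.1}$ is
\[
P(t)=\Psi_\circ(t)\Phi_\circ(t)^{-1}-\diag(0,\,p_1-l_1(t),\,p_2-l_2(t)).
\]
\end{cor}

\begin{proof}
Since $P$ depends only on the law of $(X_0,V_1,V_2)$, we may take $X_0$
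independent of $(W_1,W_2)$. Then $Z_\circ=(X,\xi_1,\xi_2)^*$ and $Y$ satisfy
(\ref{eq:2.2}) with $W_j$ in place of $B_j$, $b=(\sigma,p_1,0)^*$ and
$c=(0,0,p_2)^*$. So the error matrix of $Z_\circ$ is
$\Psi_\circ\Phi_\circ^{-1}$. The centered variables $\xi_j(t)-\alpha_j(t)$ have
variances $p_j-l_j(t)$ by the proof of Theorem \ref{thm:3.1}. They are
uncorrelated with each other, with $X_0$ and with
$(V_1(s),V_2(s))_{0\le s\le t}$. Thus $Z_\circ(t)-Z(t)$ is independent of
$(Z(t),(Y(s))_{0\le s\le t})$. Consequently the two states have the same
filter, and their error matrices differ by the covariance of
$Z_\circ(t)-Z(t)$.
\end{proof}

\subsection{General Gaussian states}
\label{sec:4.2}

In \cite{INA}, Theorem \ref{thm:4.1} is deduced from a result on general
Gaussian states. We did not need that result, but we include a proof because it
is of independent interest. The equivalence of innovations and observations,
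which is quoted in \cite{INA}, is derived here from Lemma \ref{lem:4.3}. The
idea of inverting a Volterra operator for this purpose is classical (Kailath
\cite{K2}). The remaining steps follow \cite{INA}; see also Kleptsyna and
Le~Breton \cite{KL}.

Let $(X,U)$ now be any two-dimensional centered continuous Gaussian process,
and let $B$ be a Brownian motion independent of it. Let $\mu(t)$ and $l(t,s)$,
$0\le s\le t\le T$, be bounded measurable functions. We put
\begin{gather*}
\alpha(t)=\int_0^tl(t,s)dB(s),\qquad Z=(X,U,\alpha)^*,\qquad
a(t)=(\mu(t),0,-1)^*,\\
Y(t)=B(t)+\int_0^ta(s)^*Z(s)ds,
\end{gather*}
and take progressively measurable versions of $\alpha$ and of the filter
$\widehat Z$. For $s\le t$, let
\begin{gather}
\Gamma(t,s)=\E[Z(t)Z(s)^*],\qquad
P(t,s)=\E[Z(t)(Z(s)-\widehat Z(s))^*],\notag\\
K(t,s)=P(t,s)a(s)+(0,0,l(t,s))^*.
\label{eq:4.1}
\end{gather}
In \cite{INA}, where $\mu$ does not vanish, $K(t,s)$ is written as
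$\{P(t,s)+D(t,s)\}a(s)$. For a process $A$, we denote by $\cH^A(t)$ the closed
linear span of $(A(s))_{0\le s\le t}$ in $L^2(\mathbb P)$.

\begin{lem}
\label{lem:4.3}
Let $A(s)=B(s)+\int_0^sf(u)du$, where $f$ is a measurable process,
$\kappa:=\sup_u\E[f(u)^2]<\infty$, and $f(u)$ is independent of
$(B(s)-B(u))_{s\ge u}$ for each $u$. Then, for $t\in[0,T]$ and
$\zeta\in L^2(\mathbb P)$, there is exactly one $v\in L^2[0,t]$ such that
$\zeta+\int_0^tv\,dB$ is orthogonal to $\cH^A(t)$.
\end{lem}

\begin{proof}
Let $\int_0^tg\,dB$ be the projection of $\zeta$ on $\cH^B(t)$, and put
$Rv(u)=\E[f(u)\int_0^uv\,dB]$. For $s\le t$, the inner product of
$\zeta+\int_0^tv\,dB$ with $A(s)$ is
\[
\int_0^s\{g(u)+\E[\zeta f(u)]+v(u)+Rv(u)\}du.
\]
So it suffices to show that $\Id+R$ is invertible on $L^2[0,t]$. Iterating the
bound $|Rv(u)|^2\le\kappa\int_0^uv(s)^2ds$, we get
$\|R^n\|^2\le(\kappa t)^n/n!$. Hence the Neumann series converges.
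\end{proof}

\begin{thm}[{\cite[Theorem 3.1]{INA}}]
\label{thm:4.4}
For $0\le s\le t\le T$, we have
\begin{gather}
\widehat Z(t)=\int_0^tK(t,u)\{dY(u)-a(u)^*\widehat Z(u)du\},
\label{eq:4.2}\\
P(t,s)=\Gamma(t,s)-\int_0^sK(t,u)K(s,u)^*du.
\label{eq:4.3}
\end{gather}
Moreover, $P$ is the only measurable solution of $(\ref{eq:4.1})$ and
$(\ref{eq:4.3})$ for which every $P(t,t)$ is symmetric and nonnegative
definite.
\end{thm}

\begin{proof}
By L\'evy's characterization, exactly as at the end of Section \ref{sec:3},
\[
I(t):=Y(t)-\int_0^ta^*\widehat Z\,du=B(t)+\int_0^ta^*(Z-\widehat Z)\,du
\]
is a Brownian motion. As $(Z,Y)$ is centered Gaussian, $\widehat Z(t)$ is the
componentwise projection of $Z(t)$ on $\cH^Y(t)$. In particular,
$\cH^I(t)\subset\cH^Y(t)$.

Lemma \ref{lem:4.3} applies to both $Y$ and $I$. Given $\zeta\perp\cH^I(t)$,
choose $v$ with $\zeta+\int_0^tv\,dB\perp\cH^Y(t)$. This sum is also orthogonal
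to $\cH^I(t)$, so $v=0$ by uniqueness, and $\zeta\perp\cH^Y(t)$. Hence
$\cH^I(t)=\cH^Y(t)$. The second expression for $I$ shows that
$\E[Z(t)I(s)]=\int_0^sK(t,u)du$ for $s\le t$. The projection of $Z(t)$ on
$\cH^I(t)$ is therefore $\int_0^tK(t,u)dI(u)$, which is (\ref{eq:4.2}). Since
$P(t,s)=\Gamma(t,s)-\E[\widehat Z(t)\widehat Z(s)^*]$, the It\^o isometry gives
(\ref{eq:4.3}).

Let $(P_i,K_i)$, $i=1,2$, be two solutions as in the statement, and set
$K_i(t,u)=0$ for $u>t$. Taking traces in (\ref{eq:4.3}) with $s=t$, we get
\[
\int_0^T|K_i(t,u)|^2du\le C:=\sup_{0\le s\le T}\E[|Z(s)|^2]<\infty.
\]
Thus $\Delta(s)=\sup_t\int_0^s|K_1(t,u)-K_2(t,u)|^2du$ is bounded and
nondecreasing. By (\ref{eq:4.3}) and the Cauchy-Schwarz inequality,
\[
\|P_1(t,s)-P_2(t,s)\|^2\le4C\Delta(s).
\]
Then (\ref{eq:4.1}) gives $\Delta(s)\le4C\sup|a|^2\int_0^s\Delta(u)du$. By
Gronwall's lemma $\Delta=0$, and so $P_1=P_2$.
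\end{proof}

\end{document}
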